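\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[One Noisy Sensor and Space-Only Noise]{Sharp Rates for Estimating Diffusivity from One Noisy Sensor in Equations Driven by Space-Only Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62F12; Secondary 60H15, 35R30, 31A15}
\keywords{Stochastic PDEs, space-only noise, minimax rate, Dirichlet series, constrained equilibrium problem}

\begin{abstract}
The diffusivity $\theta$ of a heat equation with additive space-only white noise is determined exactly by one Fourier mode of the solution. We ask how well it can be estimated when the solution is recorded at one point of the domain $G$, for a time $T$, with measurement noise of small intensity $\eps$. A minimum distance estimator has error of order $\eps$ in dimension one, at most $\eps^{\gamma+o(1)}$ with $\gamma=\frac2\pi\arctan\sinh(2\pi\theta T/|G|)$ in dimension two, and at most $\exp(-(c+o(1))|\ln\eps|^{3/4})$, with an explicit $c$, in dimension three. For almost every rectangular box, no estimator improves on $\gamma$ or $c$. Both bounds come from an explicitly solvable problem of potential theory.
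\end{abstract}

\maketitle

\section{Introduction}

Most statistical work on stochastic PDEs concerns noise that is renewed at every moment of time. The study of estimation under \textit{space-only noise} was started by Cialenco, Kim, and Lototsky \cite{CKL}. For additive noise, they showed that two or three exact values of a single Fourier mode determine the drift coefficient with no error. They also constructed estimators from exact data on a fine spatial grid in dimension one, an approach continued in \cite{CK}. Both schemes need error-free measurements at many spatial points. The purpose of this paper is to find out what remains of exact identification when there is \textit{one sensor}, and that sensor is \textit{noisy}.

As an illustration, take the heat equation in a bounded domain $G\subset\bR^d$, $d\le3$,
\begin{equation}\label{heat}
u_t=\theta\boldsymbol{\Delta}u+\sigma\dot W(x),\qquad u|_{t=0}=0,\quad u|_{\partial G}=0,
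\end{equation}
where $\dot W$ is white noise in space, and put a thermometer at $x_0\in G$. If $h_k$ and $\mu_k$ are the normalized eigenfunctions and the eigenvalues of $-\boldsymbol{\Delta}$, and $a_k=h_k(x_0)/\mu_k$, then $X(t)=u(t,x_0)$ is given by
\begin{equation}\label{X}
X(t)=\frac{\sigma}{\theta}\sum_{k=1}^\infty a_k\xi_k\big(1-e^{-\theta\mu_kt}\big).
\end{equation}
A linear sensor applied to the abstract equation $\dot u+\theta Au=\sigma\dot W^Q$ from \cite{CKL}, with $u(0)=0$, produces a signal of the same form. We therefore study the observations
\begin{equation}\label{Y}
Y(t)=\int_0^tX(s)\,ds+\eps B(t),\qquad t\in[0,T],
\end{equation}
where
\begin{itemize}
\item $X$ is given by \eqref{X}, with known real numbers $\mu_k>0$ and $a_k$;
\item $\xi_k$ are i.i.d.\ standard normal random variables, and $B$ is a standard Brownian motion independent of them;
\item $\theta\in\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ is the parameter of interest, and $\sigma>0$ is a nuisance parameter;
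\item $T$ is fixed, $\eps$ is known, and $\eps\to0$.
\end{itemize}
The sensor mixes all the modes, so that they have to be separated in time. When $\sum_k1/\mu_k<\infty$, as in dimension one, classical biorthogonal families do this. In dimensions two and three the series diverges, and, by M\"untz's theorem, no such family exists if the $\mu_k$ are distinct. This is the case of main interest here.

For equation \eqref{heat}, the results are as follows.
\begin{enumerate}
\item For every bounded Lipschitz domain and every $x_0$, a minimum distance estimator $\hat\theta_\eps$, which does not use $\sigma$, satisfies, with probability one,
\begin{equation}\label{rates}
|\hat\theta_\eps-\theta|\le
\begin{cases}
O(\eps),&d=1,\\[4pt]
\eps^{\gamma-o(1)},\quad \gamma=\dfrac2\pi\arctan\sinh\dfrac{2\pi\theta T}{|G|},&d=2,\\[10pt]
\exp\bigg(-\Big(\dfrac43-o(1)\Big)\sqrt{\dfrac{8\pi}{|G|}}\,\Big(\dfrac{2\theta T}{\pi}\ln\dfrac1\eps\Big)^{3/4}\bigg),&d=3;
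\end{cases}
\end{equation}
see Theorem~\ref{th:upper}, which covers general Weyl asymptotics.
\item These rates, including the constants in the exponents, are optimal even if $\sigma$ is known; see Theorem~\ref{th:lower}. For $d=2,3$ this requires a non-degeneracy condition, which holds for almost every rectangular box and almost every $x_0$.
\item Some such condition is necessary, because symmetry of the domain improves the rate. In a square the optimal rate is $\eps^{1+o(1)}$, and in a cube it is an explicit power of $\eps$.
\end{enumerate}
Section~\ref{sec:model} contains the assumptions and the construction of a subharmonic function that governs both bounds. The bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, where they are also compared with earlier work. In Section~\ref{sec:examples} they are applied to \eqref{heat}.

We write $a\simeq b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. Also, $x_-=\max(-x,0)$, $\ln^+=\max(\ln,0)$, $\|\cdot\|_\infty$ is the supremum norm on $[0,T]$, and $C$ is a positive constant that can change from line to line.

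\section{The Sensor Model}\label{sec:model}

\subsection{Assumptions and the rate function}
Let $N(x)=\#\{k:\mu_k\le x\}$. The first of the following conditions is always in force. The second is used only for the lower bound.
\begin{enumerate}
\item[A1.] We have $0<\mu_1<\mu_2\le\mu_3\le\cdots$, $a_1\ne0$, and $\sum_k(a_k^2+|a_k|/\mu_k)<\infty$. For some $D,\alpha>0$, $N(x)\simeq Dx^\alpha$ as $x\to\infty$.
\item[A2.] For some $a,\kappa,\kappa'>0$,
\begin{gather}
N(x)=Dx^\alpha+O(x^{\alpha-1/2}),\label{A2a}\\
\sum_{\mu_k>x}a_k^2=a\,x^{-2\kappa}+O(x^{-2\kappa-1/2}),\label{A2b}\\
\inf_k\ \mu_k^{\kappa'}\min\big(\mu_{k+1}-\mu_k,\,|a_k|\big)>0.\label{A2c}
\end{gather}
\end{enumerate}
Terms of \eqref{X} with equal $\mu_k$ can be merged, by adding their $a_k^2$, without changing the law of $Y$.

For $\alpha\ge1$, with $\mathrm B$ denoting the beta function, define
\begin{equation}\label{Psi}
\Psi(D,\tau,L)=
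\begin{cases}
\dfrac{2L}{\pi}\arctan\sinh\dfrac{\tau}{2D},&\alpha=1,\\[10pt]
\dfrac{2\alpha-1}{\alpha}\left(\dfrac{(2\tau L/\pi)^\alpha}{\alpha D\,\mathrm B(\alpha,1/2)}\right)^{1/(2\alpha-1)},&\alpha>1,
\end{cases}
\end{equation}
and
$$
\psi_\eps(\theta)=\Psi\big(D,\theta T,\ln(1/\eps)\big).
$$
We will show that the optimal rate is $\eps$ if $\alpha<1$, and $e^{-(1+o(1))\psi_\eps(\theta)}$ if $\alpha\ge1$.

\subsection{The extremal function}
After a change of the time scale, a linear filter on $[0,\tau]$ that amplifies the noise by at most $e^L$ has an entire Laplace transform $F$ with $|F(s)|\le e^{L+\tau(\Re s)_-}$. The filter is useful if $F$ is bounded on the spectrum and large at some points close to it. The function $U$ below describes $\ln|F|$ for the best filter, which annihilates the eigenvalues up to a level $M$ and is merely bounded above that level. Such saturated regions are a known feature of the constrained equilibrium problems of Rakhmanov \cite{Rakhmanov} and Dragnev and Saff \cite{DS} for discrete orthogonal polynomials. We borrow their idea, but all properties of $U$ are verified directly.

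\begin{proposition}\label{prop:U}
Fix $\alpha\ge1$ and $D,\tau>0$, and put $\rho(x)=\alpha Dx^{\alpha-1}$. For every sufficiently large $L$, there are numbers $M,R>0$ and a continuous subharmonic function $U:\bC\to[0,\infty)$ with the following properties, in which $\ell=U(0)$, $\Gamma=\{iy:|y|\ge R\}$, and $L\to\infty$.
\begin{enumerate}
\item[U1.] $\ell\simeq\Psi(D,\tau,L)$, $M^\alpha\asymp\ell$, and $R\asymp L$.
\item[U2.] $U=0$ on $[M,\infty)$ and $U=L$ on $\Gamma$. The function $U(s)-\tau(\Re s)_-$ is bounded on $\bC$ and does not exceed $L$.
\item[U3.] Outside $\Gamma$, the Riesz measure $\frac1{2\pi}\Delta U$ is carried by $[0,\infty)$. Its density $\nu$ equals $\rho$ on $(0,M)$, and
$$
\nu(x)\le\min\big(\rho(x),\,C\sqrt{L/x},\,CL/x\big),\qquad x>0.
$$
\item[U4.] $U$ is non-increasing on $\bR$, and $0\le U(x+iy)-U(x)\le CM^{\alpha-1}|y|$ for $x,y\in\bR$.
\item[U5.] For real $x$, $U(x)=\ell+o(\ell)$ if $x=o(M)$, and $U(x)=o(\ell)$ if $x\ge M-o(M)$.
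\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: the construction.} For $c\ge1$ and $p>0$, put
$$
\chi(w)=c\,\frac{p^2-w^2}{\sqrt{1+w^2}},\qquad M=cp^2,\qquad R=2c\sqrt{1+p^2},\qquad q=2+p^2.
$$
The map $w\mapsto\zeta=\sqrt{1+w^2}$ sends the right half-plane onto the right half-plane without $(0,1]$, and $\chi=c(1+p^2)/\zeta-c\zeta$. Hence $\chi$ maps $\{\Re w>0\}$ conformally onto $\bC\setminus(\Gamma\cup[M,\infty))$. It sends $(0,p]$ onto $[0,M)$, and $\Im\chi(w)>0$ exactly when $\Im w<0$. The boundary points $w=\pm i\sqrt v$ go to $[M,\infty)$ if $0\le v<1$, to the right bank of $\Gamma$ if $1<v<q$, and to the left bank if $v>q$. Also,
$$
\chi'(w)=-cw(q+w^2)(1+w^2)^{-3/2}.
$$

Let $g(y)=2\rho(\chi(y))/\sqrt{1+y^2}$, $0\le y\le p$. We determine $c$ and $p$ from
\begin{equation}\label{cp}
\tau=\int_0^pg(y)\,dy,\qquad \frac{2L}{\pi}=c\int_0^p\frac{1+p^2}{1+y^2}\,g(y)\,dy.
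\end{equation}
The first equation reads
\begin{equation}\label{p}
\tau=2\alpha Dc^{\alpha-1}\int_0^p(p^2-y^2)^{\alpha-1}(1+y^2)^{-\alpha/2}\,dy,
\end{equation}
and defines a continuous non-increasing function $p=p(c)$. The right-hand side of the second equation is then continuous in $c$ and lies between $c\tau$ and $c\tau(1+p^2)$. Thus \eqref{cp} has a solution for every large $L$, with $c\asymp L$ and $p$ bounded. Define
\begin{equation}\label{U}
U(\chi(w))=\frac{2L}{\pi}\Re\arctan w+\tau c\Re w-\int_0^p\ln\left|\frac{w+y}{w-y}\right|\rho(\chi(y))\,|\chi'(y)|\,dy.
\end{equation}
On the imaginary axis the last two terms vanish, while the first equals $0$ for $|w|<1$ and $L$ for $|w|>1$. So $U$ extends continuously to $\bC$, with $U=0$ on $[M,\infty)$, $U=L$ on $\Gamma$, and $U(\bar s)=U(s)$. The integral is a Green potential. Hence, outside $\Gamma\cup[M,\infty)$, the Riesz measure of $U$ is $\rho(x)\,dx$ on $[0,M)$.

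\textit{Step 2: proof of U1 and U5.} Take $w=p$ in \eqref{U} and integrate by parts. Since $D\chi(y)^\alpha=c(p^2-y^2)g(y)/(2\alpha)$, the integral equals
$$
\int_0^pD\chi(y)^\alpha\,\frac{2p}{p^2-y^2}\,dy=\frac{\tau cp}{\alpha}.
$$
Therefore
$$
\ell=\frac{2L}{\pi}\arctan p+\Big(1-\frac1\alpha\Big)\tau cp.
$$
If $\alpha=1$, then \eqref{p} gives $p=\sinh(\tau/(2D))$. If $\alpha>1$, then $p\to0$, $\tau c\simeq2L/\pi$, and $\tau\simeq\alpha D\,\mathrm B(\alpha,1/2)\,c^{\alpha-1}p^{2\alpha-1}$. In both cases $\ell\simeq\Psi(D,\tau,L)$ and
\begin{equation}\label{orders}
p\,\rho(M)\asymp1,\qquad \ell\asymp cp\asymp M\rho(M).
\end{equation}
This proves U1.

The functions $z\mapsto U(\chi(pz))/\ell$ are equicontinuous on $[0,2]$. Indeed, by \eqref{orders}, the first two terms of \eqref{U} have Lipschitz constants $O(\ell)$ in $z$, and the third is the integral of $\ln|(z+y)/(z-y)|$ over $y\in[0,1]$ against a density of size $O(\ell)$. Since $\chi(pz)=M(1-z^2)/\sqrt{1+p^2z^2}$, continuity at $z=1$ and $z=0$ gives U5.

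\textit{Step 3: the gradient, and proof of U4.} We use \eqref{cp} and the identities
\begin{gather*}
2y\,\rho(\chi(y))\,|\chi'(y)|=c\,g(y)\,\frac{y^2(q+y^2)}{1+y^2},\\
\frac{w^2(q+w^2)}{(1+w^2)(w^2-y^2)}=\frac{1+p^2}{(1+y^2)(1+w^2)}+1+\frac{y^2(q+y^2)}{(1+y^2)(w^2-y^2)}.
\end{gather*}
They show that the analytic function of $w$ with real part \eqref{U} has derivative
$$
c\,\frac{w^2(q+w^2)}{1+w^2}\int_0^p\frac{g(y)\,dy}{w^2-y^2}.
$$
Dividing by $\chi'(w)$, we find that $\nabla U=(-\Re\cT,\Im\cT)$ at the point $\chi(w)$, where
\begin{equation}\label{T}
\cT(w)=w\sqrt{1+w^2}\int_0^p\frac{g(y)\,dy}{w^2-y^2}=\sqrt{1+w^2}\int_{[0,p]}\ln\frac{w+y}{w-y}\;\omega(dy).
\end{equation}
Here $\omega$ is defined by $g(y)=2\omega([y,p])$. It is a positive measure, because $g$ is non-increasing, and its mass is $\rho(M)$.

By the second formula, $\Re\cT\ge0$ for $w>0$, in the sense of boundary values on $(0,p)$. So $U$ is non-increasing, and hence non-negative, on $\bR$. If $\Im w<0<\Re w$, then
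$$
-\pi<\arg(w^2-y^2)\le\arg w^2\le\arg(1+w^2)<0,
$$
and the first formula gives $\Im\cT\ge0$.

Next, $\Im\big(\sqrt{1+w^2}\,\ln\frac{w+y}{w-y}\big)$ is bounded, uniformly in $y\in[0,p]$. For large $|w|$, the product itself is bounded. For bounded $w$, the logarithm has imaginary part at most $\pi$ and real part at most $\ln(C/|\Im w|)$ in absolute value, while $|\Im\sqrt{1+w^2}|\le|\Im w|$. Thus $0\le\Im\cT\le C\rho(M)$ for $\Im w<0$. This proves U4, and also $U\ge0$ on $\bC$.

\textit{Step 4: proof of U3 and of subharmonicity.} The upper bank of $(M,\infty)$ corresponds to $w=-i\sqrt v$, $0<v<1$, with $x=c(p^2+v)/\sqrt{1-v}$. There the Riesz density is $\nu=\Im\cT/\pi\ge0$. Since $g\le2\rho(M)$,
$$
\pi\nu(x)=\sqrt{v(1-v)}\int_0^p\frac{g(y)\,dy}{v+y^2}\le\sqrt{1-v}\,\min\Big(\pi\rho(M),\frac{\tau}{\sqrt v}\Big)\le C\sqrt{\frac{1-v}{p^2+v}},
$$
where the last step uses \eqref{orders}. Hence $\nu(x)\le\rho(M)\le\rho(x)$, $x\nu(x)^2\le CL$, and $x\nu(x)\le CL$. The last two bounds also hold on $(0,M)$, where $\nu\le C/p$ and $x\le cp^2$. This proves U3.

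On $\Gamma$ we have $w^2=-v$ with $v>1$, and
$$
\cT=\int_0^p\frac{\sqrt{v(v-1)}}{v+y^2}\,g(y)\,dy
$$
increases with $v$. So $\cT$ is larger on the left bank than on the right bank, and the horizontal derivative of $U$ jumps upward across $\Gamma$. Thus $U$ is subharmonic outside the three points $M,\pm iR$. These are removable because $U$ is continuous.

\textit{Step 5: proof of U2.} With $s=\chi(w)$, the differences $U-\tau c\Re w$, $w-\zeta$, and $c\Re\zeta-(\Re s)_-$ are bounded. For the last one, consider $|\zeta|\le1$ and $|\zeta|\ge1$ separately. Hence $U-\tau(\Re s)_-$ is bounded. It is subharmonic in the left and right half-planes. On the imaginary axis it is at most $L$, because $U(iy)$ increases with $|y|$ by Step 3. The Phragm\'en--Lindel\"of principle completes the proof.
\end{proof}

By U1, $\ell\asymp L^{\alpha/(2\alpha-1)}$. In particular, $M=O(L)$, and both $M^{\alpha-1}$ and $\sqrt L\,\ln^3L$ are $o(\ell)$.

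\section{Minimum Distance Estimator}\label{sec:upper}

For a real sequence $b=(b_{-1},b_0,b_1,\dots)$, define
$$
\Phi_{\theta,b}(t)=b_{-1}t+b_0+\sum_{k\ge1}b_ke^{-\theta\mu_kt},\qquad [b]=\frac1{|b_1|}+\sum_{k\ge-1}|b_k|.
$$
The estimator $\hat\theta_\eps$ is the smallest minimizer over $\Theta$ of
$$
J(\theta)=\inf_{[b]<\infty}\Big(\|Y-\Phi_{\theta,b}\|_\infty+\eps[b]\Big).
$$
Because $\|\Phi_{\theta,b}-\Phi_{\theta',b}\|_\infty\le[b]\,|\theta-\theta'|/\theta_-$, the function $J$ is jointly continuous in $\theta$ and $Y$. Hence $\hat\theta_\eps$ exists and is measurable. The term $1/|b_1|$ rules out fits in which the first mode is absent.

\subsection{Filters}
We turn $U$ into an entire function using H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander}: if $\varphi$ is subharmonic on $\bC$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with
$$
\int|v|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|f|^2e^{-\varphi}.
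$$
The integrals are with respect to area. Its use for prescribing the value of an entire function at one point is standard.

\begin{lemma}\label{lem:filter}
Let $\alpha\ge1$, fix $\tau>0$ and $s_0\in(0,\mu_1]$, and let $\ell$ be as in Proposition~\ref{prop:U}. For large $L$ and every $s_*\in[s_0,\mu_1]$, there is an entire function $F$ such that $F(0)=F'(0)=0$, $F(s_*)=e^\ell$, and
\begin{align}
|F(s)|&\le(1+|s|)^{-3}e^{L+\tau(\Re s)_-+o(\ell)},&&s\in\bC,\label{Fa}\\
|F(x)|+|F'(x)|&\le(1+x)^{-3}e^{\ell+o(\ell)},&&x\ge0,\label{Fb}\\
|F(\mu_k)|&\le(1+\mu_k)^{-3}e^{o(\ell)},&&k\ge2.\label{Fc}
\end{align}
The terms $o(\ell)$ do not depend on $s_*$, $s$, $x$, or $k$.
\end{lemma}

\begin{proof}
Put $n=\lfloor DM^\alpha\rfloor-7$, so that $n\asymp\ell$, and
$$
P(s)=s^2\prod_{k=2}^n\Big(1-\frac s{\mu_k}\Big),\qquad V(s)=\int_0^M\ln\Big|1-\frac sx\Big|\,\rho(x)\,dx.
$$
We claim that
\begin{equation}\label{P}
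\ln|P(s)|\le V(s)-6\ln(1+|s|)+o(\ell)\quad\text{uniformly on }\bC.
\end{equation}
By A1, $\mu_k\simeq(k/D)^{1/\alpha}$. So the measures $n^{-1}\sum_{k=2}^n\delta_{\mu_k/M}$ are carried by $[0,2]$ and converge weakly to $d(x^\alpha)$ on $[0,1]$. By Stirling's formula, their integrals of $\ln x$ converge as well. Bound $\ln|z-x|$, $z=s/M$, from above by the continuous kernel $\max(\ln|z-x|,-j)$, and let first $L\to\infty$ and then $j\to\infty$. This gives \eqref{P} for $|s|\le4M$, since $\ln M=o(\ell)$. In the region $|s|\ge4M$, the function $\ln|s^6P(s)|-V(s)$ is harmonic, and it is bounded above because $\deg P+6\le DM^\alpha$. The maximum principle gives \eqref{P} there too.

Since $\mu_2>\mu_1$ and $\mu_k\to\infty$, we also have
\begin{equation}\label{Plow}
|P(s_*)|\ge s_0^2\prod_{k=2}^n(1-\mu_1/\mu_k)=e^{-o(\ell)}.
\end{equation}

By U3, the continuous function $U-V$ is subharmonic. On the disk $|s-s_*|\le1$ we have $V\le\int_0^M\ln(1+C/x)\rho(x)\,dx=o(\ell)$, while $U\ge\ell-o(\ell)$ by U4 and U5. Let $\eta$ be a translate of a fixed smooth function, supported in this disk and equal to $1$ for $|s-s_*|\le1/2$. Solve $\bar\partial v=\bar\partial\eta/(s-s_*)$ with the weight $\varphi=2(U-V)$. Then $v$ is smooth, $Q=\eta-(s-s_*)v$ is entire, $Q(s_*)=1$, and
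$$
\int|Q|^2e^{-2(U-V)}(1+|s|)^{-6}\le e^{-2\ell+o(\ell)}.
$$
Set $F=e^\ell PQ/P(s_*)$. By \eqref{P} and \eqref{Plow},
$$
\int|F|^2e^{-2U}(1+|s|)^6\le e^{o(\ell)}.
$$
The mean value and Cauchy inequalities on unit disks now give
$$
|F(s)|+|F'(s)|\le(1+|s|)^{-3}\exp\Big(\max_{|z-s|\le1}U(z)+o(\ell)\Big).
$$
Thus \eqref{Fa} follows from U2, and \eqref{Fb} from U4 and U5. For $2\le k\le n$ we have $F(\mu_k)=0$. For $k>n$ we have $\mu_k\ge M-o(M)$, and \eqref{Fc} again follows from U4 and U5.
\end{proof}

\subsection{Stability and the rate of convergence}
The next result is deterministic. It needs no separation of the eigenvalues other than $\mu_1<\mu_2$.

\begin{proposition}\label{prop:stab}
Fix $K>0$ and $\theta_0\in\Theta$. Suppose that $\theta,\theta'\in\Theta$, $\max(\theta,\theta')\ge\theta_0$, and
$$
[b]\le K,\qquad[b']\le K,\qquad\|\Phi_{\theta,b}-\Phi_{\theta',b'}\|_\infty\le K\eps.
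$$
Then, uniformly over such $\theta,\theta',b,b'$, as $\eps\to0$,
$$
|\theta-\theta'|\le
\begin{cases}
C\eps,&\alpha<1,\\
e^{-(1-o(1))\psi_\eps(\theta_0)},&\alpha\ge1.
\end{cases}
$$
\end{proposition}

\begin{proof}
By symmetry, assume $\theta'\le\theta$. Put $r=\theta'/\theta\in[r_0,1]$, where $r_0=\theta_-/\theta_+$, and $\tau=\theta_0T$. Let $F$ be an entire function with
$$
F(0)=F'(0)=0,\qquad|F(s)|\le E\,(1+|s|)^{-2}e^{\tau(\Re s)_-}.
$$
By the Paley--Wiener theorem, $F(s)=\int_0^\tau f(t)e^{-st}\,dt$ with $|f|\le E$, and $f$ annihilates affine functions. Integrating $(\Phi_{\theta',b'}-\Phi_{\theta,b})(t/\theta)$ against $f$ gives
\begin{equation}\label{test}
\Big|\sum_{k\ge1}b_k'F(r\mu_k)-\sum_{k\ge1}b_kF(\mu_k)\Big|\le\tau EK\eps.
\end{equation}
We apply this with one filter for each of the two spectra:
$$
F(s)=(s-\mu_1)\,F_1(s)\,F_2(s/r).
$$

Let $\alpha<1$. Choose $\beta\in(\alpha,1)$ and numbers $\tau_j$ proportional to $j^{-1/\beta}$ with sum $r_0\tau/2$, and take
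$$
F_1(s)=F_2(s)=s^2\prod_{k\ge2}\Big(1-\frac s{\mu_k}\Big)\prod_{j\ge1}\frac{1-e^{-\tau_js}}{\tau_js}.
$$
In absolute value, the first product is at most $e^{C|s|^\alpha}$. The $j$-th factor of the second is at most $e^{\tau_j(\Re s)_-}\min(1,2/|\tau_js|)$, so the second product is at most $C\exp\big(r_0\tau(\Re s)_-/2-|s|^\beta/C\big)$. Thus \eqref{test} holds with a constant $E$. Only the term $b_1'F(r\mu_1)$ survives, and its absolute value is at least $(1-r)/C$. This proves the first bound.

Let $\alpha\ge1$. Put $L=\ln(1/\eps)$ and $\psi=\psi_\eps(\theta_0)$, and fix $\delta\in(0,1)$. Take $F_1$ from Lemma~\ref{lem:filter} with the parameters $((1-\delta)\tau,(1-\delta)L)$ and $s_*=r\mu_1$. Take $F_2$ with the parameters $(r_0\delta\tau,\delta L)$ and $s_*=\mu_1$. The corresponding numbers $\ell_1,\ell_2$ are both of exact order $\psi$. By \eqref{Fa}, we can use $E=e^{L+o(\psi)}$, so the right-hand side of \eqref{test} is $e^{o(\psi)}$. On the left-hand side,
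\begin{align*}
|F(r\mu_1)|&=(1-r)\,\mu_1e^{\ell_1+\ell_2},\\
|F(\mu_k)|&\le e^{\ell_2+o(\psi)},&&k\ge1,\\
|F(r\mu_k)|&\le\big(1+(1-r)e^{\ell_1}\big)e^{o(\psi)},&&k\ge2.
\end{align*}
The second line uses $F(\mu_1)=0$, \eqref{Fc} for $F_1$, and \eqref{Fb} for $F_2$. For the third, apply \eqref{Fc} to both filters, and use \eqref{Fb} to bound the increment of $(s-\mu_1)F_1(s)$ over $[r\mu_k,\mu_k]$. Hence
$$
(1-r)\,e^{\ell_1+\ell_2}\le\big(e^{\ell_2}+(1-r)e^{\ell_1}\big)e^{o(\psi)}.
$$
Since $\ell_2\asymp\psi$, the last term is absorbed by the left-hand side, and $1-r\le e^{-\ell_1+o(\psi)}$. By U1 and \eqref{Psi}, the limit of $\ell_1/\psi$ tends to $1$ as $\delta\to0$.
\end{proof}

Denote by $\bP^\eps_\theta$ the law of $Y$, for a fixed value of $\sigma$.

\begin{theorem}\label{th:upper}
Assume A1, and let $\theta\in\Theta$ and $\sigma>0$.
\begin{enumerate}
\item If $\alpha<1$, then $\hat\theta_\eps-\theta=O(\eps)$ with probability one.
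\item If $\alpha\ge1$, then, with probability one,
$$
\limsup_{\eps\to0}\frac{\ln|\hat\theta_\eps-\theta|}{\psi_\eps(\theta)}\le-1.
$$
Moreover, for every $\theta_0\in\Theta$ and $\delta>0$,
$$
\lim_{\eps\to0}\ \sup_{\theta\in[\theta_0,\theta_+]}\bP_\theta^\eps\Big(|\hat\theta_\eps-\theta|>e^{-(1-\delta)\psi_\eps(\theta_0)}\Big)=0.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We have $Y=\Phi_{\theta,b}+\eps B$, where
$$
b_k=\frac{\sigma a_k\xi_k}{\theta^2\mu_k}\ \ (k\ge1),\qquad b_0=-\sum_{k\ge1}b_k,\qquad b_{-1}=\frac\sigma\theta\sum_{k\ge1}a_k\xi_k.
$$
By A1, the random variable $K_0=\|B\|_\infty+\sup_{\theta\in\Theta}[b]$ is finite with probability one. Since $J(\hat\theta_\eps)\le J(\theta)\le K_0\eps$, there is a sequence $b'$ with $\|Y-\Phi_{\hat\theta_\eps,b'}\|_\infty+\eps[b']\le2K_0\eps$. On the event $\{3K_0\le K\}$, Proposition~\ref{prop:stab} applies with $\theta'=\hat\theta_\eps$ for every $\eps$. Letting $K\to\infty$ proves all the assertions.
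\end{proof}

The filter used for $\alpha<1$ is the classical one from the theory of M\"untz systems and the moment method; cf.\ \cite{LK,FR}. For $\alpha\ge1$, the closest earlier work that we know is by Choulli \cite{Choulli}, who recovers the initial temperature from one sensor, with known exponents. When $\sum_k1/\mu_k=\infty$, he uses data on the whole half-line $t>0$. He obtains a H\"older bound for each coefficient and, under polynomial decay and a gap condition, a doubly logarithmic bound for the whole sequence. Katz, Batenkov, and Giordano \cite{KBG} recover Sturm--Liouville eigenvalues ($\alpha=1/2$) from one trace, when the perturbation consists of higher modes.

For $\mu_k=k$, the exponent in \eqref{Psi} has a classical meaning. The substitution $z=e^{-\theta t}$ turns \eqref{X} into a power series, and $\frac2\pi\arctan\sinh(\theta T/2)$ is the harmonic measure at the origin of the slit $[e^{-\theta T},1]$ in the unit disk. It is therefore the exponent given by the two-constants theorem; see \cite[Chapter 3]{Ahlfors}. That substitution requires an arithmetic spectrum, whereas Theorem~\ref{th:upper} uses only the Weyl asymptotics.

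\section{Optimality of the Rate}\label{sec:lower}

We now show that no filter does better than the one built from $U$. The reason is that the points $\mu_k$ act as zeros of $F$ wherever $F$ is large. If they are denser than the Riesz measure of $U$, then Jensen's formula prevents $\ln|F|-U$ from having a large maximum.

\begin{lemma}\label{lem:sampling}
Assume A1 and A2 with $\alpha\ge1$. Fix $\tau>0$ and $\delta\in(0,1)$, and take $U$ and $\ell$ from Proposition~\ref{prop:U} with $(1-\delta)D$ in place of $D$. If an entire function $F$ satisfies
\begin{equation}\label{class}
|F(s)|\le e^{L+\tau(\Re s)_-},\qquad\sum_ka_k^2|F(\mu_k)|^2\le1,
\end{equation}
then, uniformly in $F$ and $x\ge0$, as $L\to\infty$,
\begin{equation}\label{samp}
|F(x)|+x|F'(x)|\le(1+x)^\kappa e^{\ell+o(\ell)}.
\end{equation}
\end{lemma}

\begin{proof}
We keep the notation $\rho(x)=\alpha Dx^{\alpha-1}$, so that now $\nu\le(1-\delta)\rho$. Let
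$$
\varpi(s)=\big|R+\sqrt{s^2+R^2}\big|^\kappa,
$$
where the square root has positive real part outside $\Gamma$. Then $\ln\varpi$ is continuous on $\bC$ and harmonic outside $\Gamma$, and
$$
\max(1,|s|)^\kappa\le\varpi(s)\le(2R+|s|)^\kappa.
$$
Assume $F\not\equiv0$. The function $\ln|F|-U-\ln\varpi$ is upper semicontinuous on $\bC$ and subharmonic outside $\Gamma\cup[0,\infty)$. By U2, it is non-positive on $\Gamma$ and tends to $-\infty$ at infinity. Denote its maximum by $m$. We claim that, for large $L$,
\begin{equation}\label{claim}
m\le\sqrt L\,\ln^3L.
\end{equation}

Suppose not. Then the maximum is attained at some $x_*\ge0$. Consider a disk $\mathcal D=\{|s-x_*|\le r\}$ that does not meet $\Gamma$, a set $Z$ of points $\mu_k$ in its interior, and the Lagrange polynomial $P$ interpolating $F$ on $Z$. Assume that
\begin{equation}\label{Lagr}
|P|\le\tfrac12e^m\varpi\quad\text{on }\mathcal D.
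\end{equation}
Since $U\ge0$, we have $|F-P|\le\frac32e^{m+U}\varpi$ on $\mathcal D$, and $|F-P|\ge\frac12e^{m+U}\varpi$ at $x_*$. Jensen's formula, applied to $F-P$ and to $U$, then gives
\begin{equation}\label{Jensen}
\sum_{\mu\in Z}\phi(\mu)\le\ln3+\int_0^\infty\phi(x)\nu(x)\,dx,\qquad\phi(x)=\ln^+\frac r{|x-x_*|}.
\end{equation}
We will choose $r$ and $Z$ so that \eqref{Lagr} holds and \eqref{Jensen} fails.

\textit{Case 1: $x_*\ge L^5$.} Take $r=x_*/L^2$. By \eqref{A2b}, the sum of $a_k^2$ over $\mu_k\in(x_*,x_*+r/4]$ is at least $x_*^{-2\kappa}/(CL^2)$. By \eqref{class}, one of these points, say $\mu$, satisfies $|F(\mu)|\le CLx_*^\kappa$. Then \eqref{Lagr} holds for $Z=\{\mu\}$. The left-hand side of \eqref{Jensen} is at least $\ln4$. By U3, the integral is at most $CrL/x_*=C/L$. This is a contradiction.

\textit{Case 2: $x_*<L^5$.} Take $r=\Lambda\sqrt{1+x_*}$, with a large constant $\Lambda$ that is chosen below independently of $L$. For large $L$ the disk misses $\Gamma$, because $r^2-x_*^2$ is bounded above and $R\asymp L$. By \eqref{A2c} and \eqref{class}, the points $\mu_k\in\mathcal D$ are $L^{-C}$-separated and satisfy $|F(\mu_k)|\le L^C$. Lagrange's formula gives $|P|\le L^{C|Z|}$ on $\mathcal D$. Hence \eqref{Lagr} holds whenever $|Z|=O(\sqrt L\ln L)$.

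Put $n_*=r(x_*+r)^{\alpha-1}\ge\Lambda$. With constants $c_1,C_1>0$ independent of $\Lambda\ge1$, we have
$$
\int_{x_*}^{x_*+r/2}\rho\ge c_1n_*,\qquad r\rho(x_*+r)\le C_1n_*,\qquad\sup_{0\le x\le x_*+r}|N(x)-Dx^\alpha|\le\frac{C_1n_*}{\sqrt\Lambda}.
$$
The last bound follows from \eqref{A2a} and $x_*+r\le2r^2/\Lambda$. So, for large $\Lambda$, the interval $(x_*,x_*+r/2]$ contains at least $c_1n_*/2$ points $\mu_k$, and $\mathcal D$ contains at most $4C_1n_*$ of them.

If $n_*>\sqrt L\ln L$, let $Z$ consist of $\lfloor\frac{c_1}2\sqrt L\ln L\rfloor$ points from that interval. The left-hand side of \eqref{Jensen} is at least $|Z|\ln2$. Since $\nu(x)\le C\sqrt{L/x}$, the integral is at most $C(\Lambda)\sqrt L$. This is a contradiction.

If $n_*\le\sqrt L\ln L$, let $Z$ consist of all $\mu_k$ in the interior of $\mathcal D$. Put $I=\int_0^\infty\phi\rho\ge c_1n_*\ln2$. The function $\min(\phi,\ln\Lambda)$ has total variation at most $2\ln\Lambda$, and its $L^1$-distance from $\phi$ is at most $2r/\Lambda$. Integrating it by parts against $d(N(x)-Dx^\alpha)$, we get
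$$
\sum_{\mu\in Z}\phi(\mu)\ge I-2C_1n_*\Big(\frac1\Lambda+\frac{\ln\Lambda}{\sqrt\Lambda}\Big).
$$
For a sufficiently large $\Lambda$, this exceeds $(1-\delta)I+\ln3$. Since $\nu\le(1-\delta)\rho$, this contradicts \eqref{Jensen}, and \eqref{claim} is proved.

It follows that $|F(s)|\le(1+|s|)^\kappa e^{U(s)+o(\ell)}$ on $\bC$. For $x\le L^2$, apply Cauchy's inequality on the unit disk around $x$, where $U\le\ell+o(\ell)$ by U4 and U5. For $x>L^2$, use the disk of radius $x/L$. On this disk $U\le C$, because U2 and the maximum principle in a quadrant give
$$
U(s)\le\frac{2L}\pi|\arg(s-M)|,\qquad\Re s>M.
$$
In both cases we obtain \eqref{samp}.
\end{proof}

\begin{theorem}\label{th:lower}
Assume A1, and fix $\theta\in[\theta_-,\theta_+)$ and $\sigma>0$. Let $h_\eps>0$ satisfy one of the following conditions:
\begin{enumerate}
\item $h_\eps=o(\eps)$;
\item $\alpha\ge1$, A2 holds, and $h_\eps=e^{-(1+\delta_0)\psi_\eps(\theta)}$ for some $\delta_0>0$.
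\end{enumerate}
Then the total variation distance between $\bP_\theta^\eps$ and $\bP^\eps_{\theta+2h_\eps}$ tends to zero. Consequently, for every family of estimators $\tilde\theta_\eps$,
$$
\liminf_{\eps\to0}\ \max_{\theta'\in\{\theta,\,\theta+2h_\eps\}}\bP_{\theta'}^\eps\big(|\tilde\theta_\eps-\theta'|\ge h_\eps\big)\ge\frac12.
$$
\end{theorem}

\begin{proof}
Let $S_\theta$ be the Hilbert--Schmidt operator from square-summable sequences to $L_2(0,T)$ that sends the $k$-th basis vector $e_k$ to $\frac\sigma\theta a_k(1-e^{-\theta\mu_kt})$. The observations $\int_0^Tf\,dY$, $f\in L_2(0,T)$, form a centered Gaussian family with covariance operator $\Sigma_\theta=S_\theta S_\theta^*+\eps^2I$. Put $\theta'=\theta+2h_\eps$ and
$$
\mathcal R=\Sigma_\theta^{-1/2}(S_{\theta'}-S_\theta),\qquad\mathcal E=\Sigma_\theta^{-1/2}\Sigma_{\theta'}\Sigma_\theta^{-1/2}-I.
$$
Since $\|\Sigma_\theta^{-1/2}S_\theta\|\le1$, we have $\|\mathcal E\|_{HS}\le2\|\mathcal R\|_{HS}+\|\mathcal R\|_{HS}^2$. If $\|\mathcal E\|_{HS}\le1/2$, then the Kullback--Leibler divergence of the two laws is
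$$
\tfrac12\operatorname{tr}\big(\mathcal E-\ln(I+\mathcal E)\big)\le\tfrac12\|\mathcal E\|_{HS}^2.
$$
By Pinsker's inequality, it is enough to show that $\|\mathcal R\|_{HS}\to0$.

The norm $\|\mathcal Re_k\|$ is the supremum of $(f,(S_{\theta'}-S_\theta)e_k)$ over all $f$ with $(\Sigma_\theta f,f)\le1$. For such an $f$, define
$$
F(s)=\frac\sigma\theta\int_0^Tf(t)\big(1-e^{-\theta st}\big)\,dt.
$$
Then $\sum_ka_k^2F(\mu_k)^2+\eps^2\|f\|^2\le1$. Hence \eqref{class} holds with $\tau=\theta T$ and $L=\ln\big(2\sigma\sqrt T/(\theta\eps)\big)$, and also
\begin{equation}\label{crude}
|F(x)|+x|F'(x)|\le C/\eps,\qquad x\ge0.
\end{equation}
With $r=\theta'/\theta\in[1,2]$, we have $(f,S_{\theta'}e_k)=a_kF(r\mu_k)/r$. By the mean value theorem,
\begin{equation}\label{Rk}
\|\mathcal Re_k\|\le Ch_\eps|a_k|\,\sup_f\ \sup_{\mu_k\le x\le2\mu_k}\big(|F(x)|+x|F'(x)|\big).
\end{equation}
In case (1), \eqref{crude} and \eqref{Rk} give $\|\mathcal R\|_{HS}\le Ch_\eps/\eps\to0$.

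In case (2), use Lemma~\ref{lem:sampling} for $\mu_k\le\eps^{-1/\kappa}$, and \eqref{crude} for the other modes:
$$
\|\mathcal R\|_{HS}^2\le Ch_\eps^2\Big(e^{2\ell+o(\ell)}\sum_{\mu_k\le\eps^{-1/\kappa}}a_k^2\mu_k^{2\kappa}+\eps^{-2}\sum_{\mu_k>\eps^{-1/\kappa}}a_k^2\Big).
$$
By \eqref{A2b}, each dyadic block contributes $O(1)$ to the first sum, which is therefore $O(L)$. The second sum is $O(\eps^2)$. Thus $\|\mathcal R\|_{HS}\le h_\eps e^{\ell+o(\ell)}$, where $\ell\simeq\Psi((1-\delta)D,\theta T,L)$. If $\delta$ is small enough, then $\ell\le(1+\delta_0/2)\psi_\eps(\theta)$ for small $\eps$, and $\|\mathcal R\|_{HS}\to0$.

The last assertion follows because the events $\{|\tilde\theta_\eps-\theta|<h_\eps\}$ and $\{|\tilde\theta_\eps-\theta'|<h_\eps\}$ are disjoint.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} show that, under A1 and A2 with $\alpha\ge1$, the minimax rate over $[\theta,\theta_+]$ is $e^{-(1+o(1))\psi_\eps(\theta)}$.

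The reduction of a two-point bound to a Hilbert--Schmidt estimate is standard. Pasemann and Rei\ss\ \cite{PR} develop it for evolution equations with space-time noise and measurement errors. When the whole field is observed, they obtain the rate $T^{-1/2}\eps^{(d+2)/4}$ for the diffusivity in low dimensions. In their setting a denser spectrum supplies more information, and the rate improves with $d$. In \eqref{Y}, a denser spectrum means more modes to separate, and the rate deteriorates.

\section{Examples}\label{sec:examples}

We return to equation \eqref{heat}, with $a_k=h_k(x_0)/\mu_k$.

\smallskip\noindent
\textbf{General domains.} Let $G$ be a bounded connected Lipschitz domain, $d\le3$. The first eigenvalue is simple, and $h_1(x_0)\ne0$. Weyl's law holds with $\alpha=d/2$ and
$$
D=\frac{|G|}{\pi},\quad\frac{|G|}{4\pi},\quad\frac{|G|}{6\pi^2}\qquad\text{for }d=1,2,3.
$$
The Dirichlet heat kernel $p_t(x_0,x_0)$ is at most $(4\pi t)^{-d/2}$ and decays exponentially, so
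$$
\sum_ka_k^2=\int_0^\infty t\,p_t(x_0,x_0)\,dt<\infty.
$$
Since also $\sum_k\mu_k^{-2}<\infty$, condition A1 holds. Theorem~\ref{th:upper} now gives \eqref{rates}. For $d=3$, note that $\alpha D\,\mathrm B(\alpha,1/2)=|G|/(8\pi)$.

\smallskip\noindent
\textbf{Rectangular boxes.} Let $G=\prod_{i=1}^d(0,l_i)$, $d=2,3$. The eigenvalues are $\sum_i\pi^2n_i^2/l_i^2$, with integers $n_i\ge1$, and
\begin{equation}\label{box}
h_n(x_0)^2=\frac1{|G|}\prod_{i=1}^d\Big(1-\cos\frac{2\pi n_ix_{0,i}}{l_i}\Big).
\end{equation}
Counting lattice points gives \eqref{A2a}. Expand the product in \eqref{box}, and sum each non-constant term first over an index that appears in a cosine. These sums are bounded, so
$$
\sum_{\mu_k\le x}h_k(x_0)^2=\frac D{|G|}\,x^{d/2}+O\big(x^{(d-1)/2}\big).
$$
Partial summation gives \eqref{A2b} with $\kappa=1-d/4$.

By the Borel--Cantelli lemma, for almost every $(l_1,\dots,l_d)$ we have $|\sum_im_i/l_i^2|\ge|m|^{-d}/C$ for all non-zero integer vectors $m$. Similarly, for almost every $x_0$ we have $|\sin(\pi nx_{0,i}/l_i)|\ge n^{-2}/C$ for all $n\ge1$ and all $i$. These bounds imply \eqref{A2c}. Hence, for almost every box and almost every position of the sensor, the constants in the exponents in \eqref{rates} cannot be improved. In particular, for $d=3$ no estimator converges at a polynomial rate uniformly over an interval of values of $\theta$.

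\smallskip\noindent
\textbf{The cube.} Let $G=(0,\pi)^3$, and merge equal eigenvalues. The distinct eigenvalues are the sums of three positive squares. By \cite{GCC}, these are the positive integers that are neither of the form $4^j(8n+7)$ nor of the form $4^jn$ with $n$ in a certain finite set. Thus $N(x)=\frac56x+O(\ln x)$, and A1 holds with $\alpha=1$ and $D=5/6$. Merging does not affect \eqref{A2b}, and \eqref{A2c} holds for almost every $x_0$ as above. For these $x_0$, the optimal rate is
$$
\eps^{\gamma+o(1)},\qquad\gamma=\frac2\pi\arctan\sinh\frac{3\theta T}{5}.
$$
So the cube admits a polynomial rate, while almost every nearby box does not.

\smallskip\noindent
\textbf{The square.} Let $G=(0,\pi)^2$. The distinct eigenvalues are sums of two squares, so they have density zero. For any $D>0$, adjoin the exponents $\mu_1+j/D$, $j\ge1$, with zero coefficients. Proposition~\ref{prop:stab} then applies with $\alpha=1$ and this $D$. Letting $D\to0$ gives $|\hat\theta_\eps-\theta|\le\eps^{1-o(1)}$ for every $x_0$. By part (1) of Theorem~\ref{th:lower}, the exponent $1$ is optimal.

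\begin{remark}
For $d=2,3$, the rates are determined only up to a factor $e^{o(\psi_\eps(\theta))}$, and condition A2 has been verified only for boxes. We do not know whether A2 holds for a typical smooth domain.
\end{remark}

\end{document}
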